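\documentclass[12pt,a4paper]{amsart}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\title[Regional control of a fractional SIR model]{Regional control of a fractional SIR model: a short proof by semigroup comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Ahmad's theorem on the regional control of an SIR model with diffusion $(-\Delta_N)^\sigma$, $0<\sigma\le1$, on a smooth bounded planar domain: each admissible control has a unique bounded strong state, an optimal control exists, and it satisfies a projection formula. The state is bounded by comparing the two diffusion semigroups pointwise, and both control results follow from one stability estimate. If $\sigma<1$, or if the infected diffuse no faster than the susceptibles, the transmission function may be any $C^1$ function and no bound on the population is assumed for positive times. In the remaining case we need either subexponential growth of that function or the population hypothesis of the model, which we read as boundedness of the total density.
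\end{abstract}

\maketitle

\section{Introduction}

We consider the controlled epidemic system
\begin{align}
 \partial_t S&=-d_1(-\Delta_N)^\sigma S-SI\psi(I)-a_1S+b-\chi_\omega u_1S,\label{eq:S}\\
 \partial_t I&=-d_2(-\Delta_N)^\sigma I+SI\psi(I)-a_2I-u_2I,\label{eq:I}\\
 S(0)&=S_0,\qquad I(0)=I_0,\label{eq:IC}
\end{align}
in $Q_T=(0,T)\times\Omega$. Here $\Omega\subset\mathbb R^2$ is a bounded connected open set with smooth boundary, $\Delta_N$ is the Neumann Laplacian, $0<\sigma\le1$ and $d_1,d_2,T>0$. The unknowns are the susceptible density $S$ and the infected density $I$. The vaccination rate $u_1$ acts in a measurable region $\omega\subset\Omega$, and the treatment rate $u_2$ acts everywhere.

For ordinary diffusion, regional control of an SIR system was studied by Laaroussi and Rachik \cite{LR}. The fractional model \eqref{eq:S}--\eqref{eq:IC} is due to Ahmad \cite{A}. The main result of that paper has three parts: global well-posedness, existence of an optimal control, and its characterization \cite[Theorems 3.2, 4.1 and 5.2]{A}.

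The essential difficulty is to bound $I$ when $d_1\ne d_2$. In \cite{A}, the bound on $S$ comes from the Stroock--Varopoulos inequality. Then $I$ is estimated in $L^p$ by duality and maximal regularity (see \cite{P} for this method), and $p$ is sent to infinity. The maximal regularity constant is not uniform in $p$, so this last step requires a further argument.

We work in $L^\infty$ throughout. Suppose for the moment that the incidence $G=SI\psi(I)$ is nonnegative, and let $K_i$ be the Duhamel operator of $\partial_t+d_i(-\Delta_N)^\sigma$. The two equations give
\[
 S+K_1G\le\|S_0\|_\infty+T\|b\|_\infty,\qquad I\le\|I_0\|_\infty+K_2G.
\]
If $\sigma<1$ or $d_2\le d_1$, then $K_2G\le\kappa K_1G$ for a constant $\kappa$, and both unknowns are bounded at once. A single Gronwall estimate then shows that the state depends continuously on the control, from the weak topology to the uniform one. Thus we never pass to a limit in the equations. The same estimate leads to the optimality condition.

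Comparing the two kernels is an idea of Martin and Pierre \cite{MP}, for $\sigma=1$ and $d_2\le d_1$ in the whole space. Douaifia and Abdelmalek \cite{DA} use it for $\sigma=1$ on convex domains, and we also borrow their dyadic estimate in case (c) below. La, Roquejoffre and Ryzhik \cite{LRR} obtained bounds in the whole space, for fractional diffusion too, under a growth condition. That stable kernels at comparable times are comparable is familiar from two-sided kernel estimates \cite{CK}. We derive the inequality we need from Kanter's formula and the classical Harnack inequality. The direct method and the adjoint calculation are standard \cite{T}. Our contribution is to combine these tools into a short proof, which uses no result of \cite{A}.

\subsection*{Model assumptions}
We assume the following throughout.
\begin{enumerate}
\item[(H1)] The functions $a_1,a_2,b\in L^\infty(\Omega)$ and $S_0,I_0\in H^\sigma(\Omega)$ are nonnegative, and $S_0+I_0\le N_0$ for a constant $N_0$.
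\item[(H2)] $\psi\in C^1([0,\infty))$. No sign is prescribed.
\item[(H3)] At least one of the following holds:
\begin{enumerate}
\item[(a)] $\sigma<1$;
\item[(b)] $d_2\le d_1$;
\item[(c)] $\log(1+|\psi(r)|)=o(r)$ as $r\to\infty$;
\item[(d)] for each admissible control there is $N\in L^\infty(Q_T)$ such that every bounded nonnegative strong solution on an interval $[0,\tau]\subset[0,T]$ satisfies $S+I\le N$.
\end{enumerate}
\end{enumerate}

Conditions (H1) and (H2) follow from the hypotheses of \cite{A}. Condition (d) is our reading of assumption (2) of that paper, which imposes $S+I\le N$ in all cases, with $N$ the total population density. Boundedness of $N$ is stated there only at $t=0$. We require it on $Q_T$, since otherwise one can take $N=S+I$ and the assumption is empty for $t>0$.

This reading matters only when $\sigma=1$, $d_1<d_2$ and (c) fails. In that case we prove nothing without (d), and some restriction is to be expected. Indeed, a preprint of Wang \cite{W} constructs finite-time blow-up for the incidence $Se^{I^q}$, with $d_2$ slightly larger than $d_1$ and $q$ large. That example is posed on the line and has no demographic terms, so it is not formally a counterexample for \eqref{eq:S}--\eqref{eq:IC}.

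Put $Q_\omega=(0,T)\times\omega$ and fix $\rho,\sigma_1,\sigma_2,U_1,U_2>0$. The control problem is to minimize
\[
 J(u)=\frac\rho2\|I\|_{L^2(Q_T)}^2+\frac{\sigma_1}2\|u_1\|_{L^2(Q_\omega)}^2+\frac{\sigma_2}2\|u_2\|_{L^2(Q_T)}^2
\]
over the admissible set
\[
 U_{ad}=\{(u_1,u_2)\in L^2(Q_\omega)\times L^2(Q_T):\ 0\le u_i\le U_i\ \text{a.e.},\ i=1,2\}.
\]
We extend $u_1$ by zero outside $Q_\omega$. Being bounded, closed and convex, $U_{ad}$ is compact and metrizable in the weak $L^2$ topology.

Section \ref{sec:pre} contains the semigroup comparison and the linear theory. Under (H1)--(H3), we construct the state in Section \ref{sec:state}, find an optimal control in Section \ref{sec:opt}, and characterize it in Section \ref{sec:nec}.

\section{Preliminaries}\label{sec:pre}

Let $(e_j)_{j\ge0}$ be an orthonormal basis of $L^2(\Omega)$ with $-\Delta_Ne_j=\lambda_je_j$ and $0=\lambda_0<\lambda_1\le\cdots$. Weyl's law and the embedding $H^2\subset L^\infty$ give
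\begin{equation}\label{eq:weyl}
 \lambda_j\ge cj,\qquad \|e_j\|_\infty\le C(1+\lambda_j).
\end{equation}
The operator $\Lambda=(-\Delta_N)^\sigma$ is defined by $\Lambda e_j=\lambda_j^\sigma e_j$, and $H^\sigma(\Omega)=D(\Lambda^{1/2})$. Set
\[
 E_t=e^{t\Delta_N},\qquad P_t=e^{-t\Lambda}.
\]
Inequalities between operators are understood on nonnegative functions. The heat semigroup satisfies $E_t\ge0$ and $E_t1=1$. We write $v^\pm=\max(\pm v,0)$, and the sup norm of a pair is the larger of the two sup norms.

We quote two classical results.

\begin{lemma}[{Kanter's formula \cite[Corollary 4.1]{K}}]\label{lem:kanter}
Let $0<\sigma<1$ and $\gamma=(1-\sigma)/\sigma$. For all $\lambda\ge0$,
\[
 e^{-\lambda^\sigma}=\frac1\pi\int_0^\pi\!\!\int_0^\infty e^{-\lambda\alpha(\varphi)r^{-\gamma}}e^{-r}\,dr\,d\varphi,
 \qquad
 \alpha(\varphi)=\frac{\sin(\sigma\varphi)\sin^\gamma((1-\sigma)\varphi)}{\sin^{1/\sigma}\varphi}>0.
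\]
\end{lemma}

\begin{lemma}[{Harnack's inequality \cite{M}, \cite[Theorem 3.10]{GS}}]\label{lem:harnack}
For each $\theta\ge1$ there is $C_\theta=C_\theta(\Omega)$ such that $E_s\le C_\theta E_t$ whenever $0<s\le t\le\theta s$.
\end{lemma}

In its usual form, the inequality concerns a nonnegative solution of the Neumann heat equation for times after $t_0$, and an intrinsic ball of $\Omega$ of radius $r$. It bounds the supremum over the ball during $(t_0+r^2,t_0+2r^2)$ by $C(\Omega)$ times the infimum during $(t_0+3r^2,t_0+4r^2)$. Taking the centre of the ball, $r^2=(t-s)/2$ and $t_0=s-3r^2/2$ gives the case $\theta=2$. The general case follows by iteration.

\begin{lemma}[Semigroup comparison]\label{lem:comp}
We have $P_t\ge0$ and $P_t1=1$. If $\sigma<1$ or $d_2\le d_1$, there is a constant $\kappa$ such that
\[
 P_{d_2t}\le\kappa P_{d_1t}\qquad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
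For $\sigma=1$ this follows from Lemma \ref{lem:harnack}. Let $\sigma<1$ and $\mu=t^{1/(1-\sigma)}$, so that $\mu^\gamma=t^{1/\sigma}$. Apply Lemma \ref{lem:kanter} with $\lambda=t^{1/\sigma}\lambda_j$, and then replace $r$ by $\mu r$:
\[
 P_t=\frac1\pi\int_0^\pi\!\!\int_0^\infty E_{t^{1/\sigma}\alpha(\varphi)r^{-\gamma}}\,e^{-r}\,dr\,d\varphi
 =\frac\mu\pi\int_0^\pi\!\!\int_0^\infty E_{\alpha(\varphi)r^{-\gamma}}\,e^{-\mu r}\,dr\,d\varphi.
\]
The first integral shows that $P_t\ge0$ and $P_t1=1$. If $d_2\le d_1$, apply Lemma \ref{lem:harnack} inside it, with $\theta=(d_1/d_2)^{1/\sigma}$. The second integral shows that $t^{-1/(1-\sigma)}P_t$ is nonincreasing in $t$. Hence for $d_2>d_1$ we may take $\kappa=(d_2/d_1)^{1/(1-\sigma)}$.
\end{proof}

In particular $P_t$ is a contraction of $L^\infty(\Omega)$. The Duhamel operators
\[
 K_ig(t)=\int_0^tP_{d_is}\,g(t-s)\,ds,\qquad i=1,2,
\]
are therefore positive and satisfy $\|K_ig(t)\|_\infty\le\int_0^t\|g(s)\|_\infty\,ds$. The same bound holds with $L^2(\Omega)$ norms. We use these bounds whenever we invoke Gronwall's lemma.

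A \emph{strong solution} has components in $W^{1,2}(0,T;L^2(\Omega))\cap L^2(0,T;D(\Lambda))$ and satisfies its equation almost everywhere. We equip
\[
 Y=W^{1,2}(0,T;L^2(\Omega))\cap L^2(0,T;D(\Lambda))\cap C([0,T];H^\sigma(\Omega))\cap L^\infty(Q_T)
\]
with the sum of the four norms.

\begin{lemma}\label{lem:lin}
Let $v_0\in H^\sigma(\Omega)\cap L^\infty(\Omega)$, $g\in L^\infty(Q_T)$ and $v=P_{d_it}v_0+K_ig$.
\begin{enumerate}
\item[(i)] The function $v$ is the unique strong solution of $\partial_tv+d_i\Lambda v=g$, $v(0)=v_0$, and $\|v\|_Y\le C(\|v_0\|_{H^\sigma}+\|v_0\|_\infty+\|g\|_\infty)$.
\item[(ii)] If $v_0\ge0$ and $g\ge-c|v|$ for a constant $c\ge0$, then $v\ge0$.
\item[(iii)] If $(g_n)$ is bounded in $L^\infty(Q_T)$ and $g_n\rightharpoonup0$ in $L^2(Q_T)$, then $\|K_ig_n\|_\infty\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the basis $(e_j)$ the equation reads $v_j'+d_i\lambda_j^\sigma v_j=g_j$, which gives the formula for $v$ and uniqueness. Squaring, integrating and summing over $j$ yields
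\[
 \int_0^t\bigl(\|\partial_sv\|_2^2+d_i^2\|\Lambda v\|_2^2\bigr)ds+d_i\|\Lambda^{1/2}v(t)\|_2^2
 =d_i\|\Lambda^{1/2}v_0\|_2^2+\int_0^t\|g\|_2^2\,ds.
\]
The same identity for the tails of the series gives continuity in $H^\sigma$. Finally, $\|v\|_\infty\le\|v_0\|_\infty+T\|g\|_\infty$.

(ii) The function $w=e^{ct}v$ satisfies $\partial_tw+d_i\Lambda w\ge c(w-|w|)=-2cw^-$. Thus $w^-\le2cK_iw^-$, and $w^-=0$ by Gronwall's lemma.

(iii) Put $w_n=K_ig_n$, extended by zero to $t<0$, and $m_{nj}=\sup_t|\langle w_n(t),e_j\rangle|$. These numbers are uniformly bounded. For fixed $j$, the functions $\langle w_n(\cdot),e_j\rangle$ are uniformly Lipschitz and tend to zero pointwise, so $m_{nj}\to0$. For $\delta>0$, the functions $w_n(t)$ and $P_{d_i\delta}w_n(t-\delta)$ differ by at most $\delta\|g_n\|_\infty$. Hence
\[
 \|w_n\|_\infty\le\delta\|g_n\|_\infty+\sum_je^{-d_i\delta\lambda_j^\sigma}\|e_j\|_\infty\,m_{nj}.
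\]
The sum tends to zero by \eqref{eq:weyl} and dominated convergence, and $\delta$ is arbitrary.
\end{proof}

For pairs we write $A=\operatorname{diag}(-d_1\Lambda,-d_2\Lambda)$ and $K=\operatorname{diag}(K_1,K_2)$.

\begin{lemma}\label{lem:picard}
Let $\Phi:Q_T\times\mathbb R^2\to\mathbb R^2$ be measurable and $c$-Lipschitz in its last variable, with $\Phi(\cdot,0)$ bounded. For $y_0\in(H^\sigma\cap L^\infty)^2$, the problem
\[
 \partial_ty=Ay+\Phi(\cdot,y),\qquad y(0)=y_0,
\]
has a unique strong solution, and $y\in Y^2$. If $y_0=0$, then $\|y\|_{Y^2}\le C\|\Phi(\cdot,0)\|_\infty$, where $C$ depends on $\Phi$ only through $c$.
\end{lemma}

\begin{proof}
The map $y\mapsto e^{tA}y_0+K\Phi(\cdot,y)$ is a contraction of $L^\infty(Q_T)^2$ for the norm $\|e^{-2ct}y\|_\infty$. By Lemma \ref{lem:lin}(i), its fixed point is a strong solution in $Y^2$. Gronwall's lemma in $L^2$ gives uniqueness. Gronwall's lemma in $L^\infty$, followed by Lemma \ref{lem:lin}(i), gives the estimate.
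\end{proof}

\section{Existence of a nonnegative global strong solution}\label{sec:state}

Write $y=(S,I)$, $y_0=(S_0,I_0)$, $f(r)=r\psi(r)$ and $G(y)=Sf(I)$. The system \eqref{eq:S}--\eqref{eq:IC} becomes
\begin{equation}\label{eq:state}
 \partial_ty=Ay+F(y,u),\qquad y(0)=y_0,
\end{equation}
where
\[
 F(y,u)=\begin{pmatrix}-G(y)-a_1S+b\\ G(y)-a_2I\end{pmatrix}+L(y)u,
 \qquad
 L(y)=\begin{pmatrix}-\chi_\omega S&0\\0&-I\end{pmatrix}.
\]
For $M>0$ let $[s]_M=\min(M,\max(0,s))$, and define $F^M$ by replacing $G$ with
\[
 G^M(y)=[S]_M\,f([I]_M).
\]
Then $F^M=F$ on $[0,M]^2$, and $F^M$ is globally Lipschitz in $y$, with a constant $c_M$ independent of $u\in U_{ad}$. By Lemma \ref{lem:picard}, problem \eqref{eq:state} with $F^M$ in place of $F$ has a unique strong solution $y^M(u)\in Y^2$. It is nonnegative by Lemma \ref{lem:lin}(ii), because $b\ge0$ and $|G^M(y)|\le C_M\min(|S|,|I|)$.

\begin{lemma}[Stability]\label{lem:stab}
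For $u,v\in U_{ad}$,
\begin{equation}\label{eq:stab}
 \|y^M(v)-y^M(u)\|_\infty\le e^{c_MT}\bigl\|K\bigl[L(y^M(u))(v-u)\bigr]\bigr\|_\infty.
\end{equation}
Consequently $y^M:U_{ad}\to L^\infty(Q_T)^2$ is Lipschitz for the sup norm on $U_{ad}$, and continuous for the weak topology on $U_{ad}$.
\end{lemma}

\begin{proof}
With $y=y^M(u)$ and $w=y^M(v)-y$, we have
\[
 w=K\bigl[F^M(y+w,v)-F^M(y,v)\bigr]+K\bigl[L(y)(v-u)\bigr].
\]
Gronwall's lemma gives \eqref{eq:stab}. Weak continuity follows from Lemma \ref{lem:lin}(iii). In particular $y^M$ is bounded on the weakly compact set $U_{ad}$, so \eqref{eq:stab} also gives the Lipschitz bound.
\end{proof}

The next lemma removes the truncation. It is the only place where (H3) is used.

\begin{lemma}[Boundedness]\label{lem:bound}
For each $u\in U_{ad}$ there is $M$ such that $\|y^M(u)\|_\infty<M$.
\end{lemma}

\begin{proof}
Write $y=(S,I)=y^M(u)$ and $G=G^M(y)$.

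\textbf{Step 1.} We claim that $G^-\le c_0S$ for all large $M$, with $c_0$ independent of $M$ and $u$. If $\psi\ge0$, take $c_0=0$. More generally, if $f>0$ on $[N_0,\infty)$, take $c_0=\max_{[0,N_0]}f^-$. Otherwise $f(\ell)\le0$ for some $\ell\ge N_0$, and for $M\ge\ell$,
\[
 (\partial_t+d_2\Lambda)(\ell-I)\ge[S]_M\bigl(f(\ell)-f([I]_M)\bigr)\ge-C_M|\ell-I|.
\]
Then $I\le\ell$ by Lemma \ref{lem:lin}(ii), and we take $c_0=\max_{[0,\ell]}f^-$.

\textbf{Step 2.} We discard the nonpositive terms in the two Duhamel formulas. The first formula gives $S+K_1G^+\le N_0+T\|b\|_\infty+c_0K_1S$, and we apply Gronwall's lemma to its left side. Together with the second formula, this yields
\begin{equation}\label{eq:key}
 S+K_1G^+\le m:=(N_0+T\|b\|_\infty)e^{c_0T},\qquad I\le N_0+K_2G^+.
\end{equation}

\textbf{Step 3.} \emph{Cases} (a) \emph{and} (b). Lemma \ref{lem:comp} gives $K_2\le\kappa K_1$. By \eqref{eq:key},
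\[
 S\le m,\qquad I\le N_0+\kappa m,
\]
so every large $M$ works.

\emph{Case} (c). We may assume $\sigma=1$ and $d_1<d_2$, and we argue as in \cite[Section 4]{DA}. If $a\le s\le2a$, then $d_2s\le2d_2a+d_1s\le3d_2s$. Extend $G$ by zero to negative times. By Lemma \ref{lem:harnack} and \eqref{eq:key},
\[
 \int_a^{2a}E_{d_2s}G^+(t-s)\,ds\le C_3E_{2d_2a}K_1G^+(t)\le C_3m.
\]
Let $k\ge1$ be the least integer with $2^k\ge\max_{[0,M]}|f|$. Then $G^+\le2^km$, and $k=o(M)$ by (c). We sum over $a=2^{-j}T$, $1\le j\le k$. The remaining interval $0<s<2^{-k}T$ contributes at most $Tm$. Hence $I\le N_0+C_3mk+Tm=o(M)$, and again every large $M$ works.

\emph{Case} (d). Take $M=1+\max(N_0,\|N\|_\infty)$ and $\delta=(1+\|F^M(y,u)\|_\infty)^{-1}$. Suppose that $\|y(t)\|_\infty\le M-1$ for $t\le\tau$, which is true for $\tau=0$. Duhamel's formula from time $\tau$ gives $\|y(t)\|_\infty\le M$ up to time $\min(\tau+\delta,T)$. Until that time $y$ solves \eqref{eq:state}, so (d) restores the bound $M-1$, for every $t$ by continuity in $L^2$. After finitely many steps we reach $T$.
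\end{proof}

\begin{theorem}\label{thm:state}
Assume \textup{(H1)--(H3)}. For each $u\in U_{ad}$, problem \eqref{eq:S}--\eqref{eq:IC} has a unique bounded strong solution $y(u)=(y_1,y_2)$ on $[0,T]$. It is nonnegative, belongs to $Y^2$, and satisfies
\[
 \|\partial_ty_i\|_{L^2(Q_T)}+\|y_i\|_{L^2(0,T;D(\Lambda))}+\sup_{0\le t\le T}\|y_i(t)\|_{H^\sigma}+\|y_i\|_{L^\infty(Q_T)}\le C
\]
for $i=1,2$, with $C$ independent of $u$. Moreover, there is a single $M$ such that $y(u)=y^M(u)$ for all $u\in U_{ad}$.
\end{theorem}

\begin{proof}
The function $y^M(u)$ of Lemma \ref{lem:bound} solves \eqref{eq:state}. Since $F$ is Lipschitz in $y$ on bounded subsets of its domain $\mathbb R\times[0,\infty)$, uniqueness follows from Gronwall's lemma.

The sets $\{u\in U_{ad}:\|y^M(u)\|_\infty<M\}$ cover $U_{ad}$ and are relatively weakly open by Lemma \ref{lem:stab}. Take a finite subcover, and let $M$ be its largest index. Every $y(u)$ has values in $[0,M]^2$, so $y(u)=y^M(u)$. Finally, $F(y(u),u)$ is bounded uniformly in $u$, and Lemma \ref{lem:lin}(i) gives the estimate.
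\end{proof}

\section{Existence of an optimal solution}\label{sec:opt}

\begin{theorem}\label{thm:opt}
Assume \textup{(H1)--(H3)}. Then $J$ attains its minimum at some $u^*\in U_{ad}$, whose state $y(u^*)$ belongs to $Y^2$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:state} and Lemma \ref{lem:stab}, the first term of $J$ is weakly continuous on $U_{ad}$. The other two terms are weakly lower semicontinuous, and $U_{ad}$ is weakly compact.
\end{proof}

\section{Necessary optimality condition}\label{sec:nec}

Fix $u\in U_{ad}$ and let $y=(S,I)=y(u)$. The Jacobian of $F$ with respect to $y$ is the bounded matrix function
\[
 B=\begin{pmatrix}-f(I)-a_1-\chi_\omega u_1&-Sf'(I)\\ f(I)&Sf'(I)-a_2-u_2\end{pmatrix}.
\]
For $h\in L^\infty(Q_\omega)\times L^\infty(Q_T)$, consider the linearized and adjoint problems
\begin{align}
 \partial_tz&=Az+Bz+L(y)h,& z(0)&=0,\label{eq:z}\\
 -\partial_tp&=Ap+B^{\mathsf T}p+(0,\rho I),& p(T)&=0.\label{eq:p}
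\end{align}
Each has a unique strong solution, which lies in $Y^2$. This is Lemma \ref{lem:picard}, applied after reversing time in the case of \eqref{eq:p}. We denote the solution of \eqref{eq:z} by $z_h$. It is linear in $h$, and $\|z_h\|_{Y^2}\le C\|h\|_\infty$.

\begin{theorem}\label{thm:diff}
Assume \textup{(H1)--(H3)}. As $\|h\|_\infty\to0$ with $u+h\in U_{ad}$,
\[
 \|y(u+h)-y(u)-z_h\|_{Y^2}=o(\|h\|_\infty).
\]
In particular, $z_h$ is the Gateaux derivative of the state in each admissible direction $h$.
\end{theorem}

\begin{proof}
Let $w=y(u+h)-y(u)$. By Theorem \ref{thm:state} and Lemma \ref{lem:stab}, both states take values in $[0,M]^2$ and $\|w\|_\infty\le C\|h\|_\infty$. Since $G$ is $C^1$ on this square,
\[
 F(y+w,u+h)-F(y,u)=Bw+L(y)h+R,\qquad\|R\|_\infty=o(\|h\|_\infty).
\]
Thus $\zeta=w-z_h$ solves $\partial_t\zeta=A\zeta+B\zeta+R$ with $\zeta(0)=0$. Lemma \ref{lem:picard} gives $\|\zeta\|_{Y^2}\le C\|R\|_\infty$.
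\end{proof}

\begin{theorem}\label{thm:nec}
Assume \textup{(H1)--(H3)}. Let $u$ be an optimal control, $(S,I)$ its state, and $p=(p_1,p_2)$ the solution of \eqref{eq:p}. Then, almost everywhere in $Q_T$,
\[
 u_1=\min\Bigl(U_1,\max\Bigl(0,\frac{\chi_\omega Sp_1}{\sigma_1}\Bigr)\Bigr),
 \qquad
 u_2=\min\Bigl(U_2,\max\Bigl(0,\frac{Ip_2}{\sigma_2}\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Let $v\in U_{ad}$, $h=v-u$ and $z=z_h$. Since $A$ is self-adjoint, \eqref{eq:z} and \eqref{eq:p} give
\[
 \frac d{dt}\langle z,p\rangle=\langle L(y)h,p\rangle-\rho\langle I,z_2\rangle,
\]
with $L^2(\Omega)$ inner products. The left side has integral zero over $(0,T)$, because $z(0)=p(T)=0$. By optimality and Theorem \ref{thm:diff},
\begin{align*}
 0\le\lim_{\varepsilon\downarrow0}\frac{J(u+\varepsilon h)-J(u)}\varepsilon
 &=\rho\int_{Q_T}Iz_2+\sigma_1\int_{Q_\omega}u_1h_1+\sigma_2\int_{Q_T}u_2h_2\\
 &=\int_{Q_\omega}(\sigma_1u_1-Sp_1)h_1+\int_{Q_T}(\sigma_2u_2-Ip_2)h_2.
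\end{align*}
Vary one component of $v$ at a time. The inequality says that $u_1$ is the $L^2(Q_\omega)$ projection of $Sp_1/\sigma_1$ onto $\{0\le v_1\le U_1\}$, and that $u_2$ is the $L^2(Q_T)$ projection of $Ip_2/\sigma_2$ onto $\{0\le v_2\le U_2\}$. These projections are the stated pointwise truncations.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} S. Ahmad, \emph{The regional control of a fractional spatio-temporal SIR model}, arXiv:2607.12456 (2026).

\bibitem{CK} Z.-Q. Chen and T. Kumagai, \emph{Heat kernel estimates for stable-like processes on $d$-sets}, Stochastic Process. Appl. \textbf{108} (2003), 27--62.

\bibitem{DA} R. Douaifia and S. Abdelmalek, \emph{Global existence and uniform bounds for reaction--diffusion systems with super-exponential nonlinearities on bounded domains}, arXiv:2612.17022 (2026).

\bibitem{GS} P. Gyrya and L. Saloff-Coste, \emph{Neumann and Dirichlet heat kernels in inner uniform domains}, Ast\'erisque \textbf{336} (2011).

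\bibitem{K} M. Kanter, \emph{Stable densities under change of scale and total variation inequalities}, Ann. Probab. \textbf{3} (1975), 697--707.

\bibitem{LRR} J. La, J.-M. Roquejoffre and L. Ryzhik, \emph{A uniform bound for solutions to a thermo-diffusive system}, arXiv:2204.10351 (2022).

\bibitem{LR} A. El Alami Laaroussi and M. Rachik, \emph{On the regional control of a reaction--diffusion system SIR}, Bull. Math. Biol. \textbf{82} (2020).

\bibitem{MP} R. H. Martin and M. Pierre, \emph{Nonlinear reaction-diffusion systems}, in Nonlinear Equations in the Applied Sciences, Math. Sci. Engrg. \textbf{185}, Academic Press, 1992, 363--398.

\bibitem{M} J. Moser, \emph{A Harnack inequality for parabolic differential equations}, Comm. Pure Appl. Math. \textbf{17} (1964), 101--134.

\bibitem{P} M. Pierre, \emph{Global existence in reaction-diffusion systems with control of mass: a survey}, Milan J. Math. \textbf{78} (2010), 417--455.

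\bibitem{T} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations}, Grad. Stud. Math. \textbf{112}, American Mathematical Society, 2010.

\bibitem{W} W. Wang, \emph{Blowup profiles for a thermo-diffusive system}, arXiv:2612.47828.

\end{thebibliography}

\end{document}
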